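# Minimax Inference in Causal Latent Factor Models with Few Independent Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The doubly-robust estimator of Abadie, Agarwal, Dwivedi, and Shah (2024) delivers root-$N$ inference under latent confounding when the $M$ outcomes split into two independent blocks and $M\gg\sqrt N$. This article determines what each independent block is worth. With $B\ge2$ blocks, and only summable covariances within blocks, the minimax error for an average treatment effect is of order $N^{-1/2}+M^{-\lceil B/2\rceil}$. The oracle Gaussian limit is attainable if and only if $M^{\lceil B/2\rceil}\gg\sqrt N$. Thus the doubly-robust estimator is rate-optimal with two blocks, a third block lowers the requirement to $M\gg N^{1/4}$, and a fourth does not lower it further. The optimal estimator replaces the inverse propensity score with the polar form of an interpolating polynomial.

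## 1. Introduction

This article determines how many outcomes per unit are needed for inference in the causal latent factor model of Abadie, Agarwal, Dwivedi, and Shah (2024; henceforth AADS). In that model, $N$ units are observed on $M$ outcomes, and both the assignment probabilities and the mean potential outcomes have low rank. AADS divide the outcomes into two blocks with independent noise. Within a block, they ask only for summable covariances. Their doubly-robust (DR) estimator has error $O_p(N^{-1/2}+M^{-1})$ and is asymptotically normal when $M\gg\sqrt N$. They note that more blocks can be accommodated, but the number of blocks plays no role in their rates.

Consider a retailer with millions of customers and a few hundred product categories, so that $M\gg\sqrt N$ fails. Independence across all categories is implausible. Independence across a few separately managed departments may be credible. Is the $\sqrt N$ requirement a limitation of the estimator or of the data? Does it help to have three independent departments rather than two?

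We answer both questions with matching upper and lower bounds.

| Independent blocks | Minimax error | Oracle Gaussian limit attainable iff |
|---|---|---|
| $2$ | $N^{-1/2}+M^{-1}$ | $M\gg N^{1/2}$ |
| $3$ or $4$ | $N^{-1/2}+M^{-2}$ | $M\gg N^{1/4}$ |
| $5$ or $6$ | $N^{-1/2}+M^{-3}$ | $M\gg N^{1/6}$ |
| $B$ | $N^{-1/2}+M^{-\lceil B/2\rceil}$ | $M^{\lceil B/2\rceil}\gg\sqrt N$ |

The same error rate is minimax when the potential outcomes are arbitrary bounded constants and only the assignments follow a factor model.

Other DR estimators for latent confounding (Feng, 2020; Deaner, Hsiang, and Zeleneev, 2025) also have remainders that are quadratic in the unit-level estimation errors. Smaller remainders are available from jackknife methods (Quenouille, 1956; Hahn and Newey, 2004; Dhaene and Jochmans, 2015), which require a bias expansion that is stable across subsamples. Likelihood methods (Bonhomme, Jochmans, and Weidner, 2024; Beyhum, Dhaene, Pakel, and Weidner, 2026) require a parametric law for a unit's data given its fixed effect. The AADS model supplies neither.

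The closest method is that of Bonhomme, Jochmans, Newey, and Weidner (2026), in the tradition of Robins et al. (2008). They expand the target around a held-out pilot estimate and estimate each monomial from independent copies of the data. With i.i.d. observations within each unit, this reduces bias to any polynomial order. Using blocks as the copies does not achieve this here. Summable covariances permit a block-wide shock of probability $1/M$, and such a shock to the pilot leaves a bias of order $1/M$ at every order of the expansion (Section 3.2). We retain their use of independent copies, but interpolate at all the block estimates instead of expanding around one.

To our knowledge, the exponent $\lceil B/2\rceil$, the estimator that attains it, and the necessity of the AADS condition are new. Three of our tools are established:

- polar forms (Ramshaw, 1989);
- moment-matching priors (Lepski, Nemirovski, and Spokoiny, 1999), which we combine with the non-identifiability of binomial mixtures (Teicher, 1961);
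- instrumental-variable estimation of factor structures (Madansky, 1964; Imbens, Kallus, and Mao, 2021).

**Terminology and notation.** We write $[m]=\{1,\dots,m\}$, $\mathbf 1$ for a vector or matrix of ones, $\odot$ for the entrywise product, and $\|\cdot\|$ for the Euclidean norm. The number of blocks $B\ge2$ is fixed. Positive constants $c$ and $C$ may change between instances. They depend only on $B$, on the constants in the assumptions, and on the function $f$ of Section 3.2.

## 2. Setup

### 2.1. Sources of stochastic variation

For unit $i\in[N]$, measurement $k\in[M]$, and $a\in\{0,1\}$, potential outcomes and binary assignments satisfy
$$y^{(a)}_{i,k}=\theta^{(a)}_{i,k}+\varepsilon^{(a)}_{i,k},\qquad a_{i,k}=p_{i,k}+\eta_{i,k}.$$
The matrices $\Theta^{(a)}=(\theta^{(a)}_{i,k})$ and $P=(p_{i,k})$ are fixed and unknown, and the noise has mean zero. We observe $A=(a_{i,k})$ and $Y=(y_{i,k})$, where $y_{i,k}=y_{i,k}^{(a_{i,k})}$.

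The measurements are partitioned into known blocks $\mathcal C_1,\dots,\mathcal C_B$, and the units into folds $\mathcal R_0,\mathcal R_1$. As in AADS, we work with three fully observed matrices:
$$A,\qquad Z^{(1)}=Y\odot A,\qquad Z^{(0)}=Y\odot(\mathbf 1-A).$$
The symbol $S=(s_{i,k})$ stands for any one of them.

### 2.2. Target causal estimand

Fix a measurement $j$ and label the blocks so that $j\in\mathcal C_1$. The estimand is
$$\mathrm{ATE}_j=\frac1N\sum_{i\in[N]}\big(\theta^{(1)}_{i,j}-\theta^{(0)}_{i,j}\big).$$

## 3. Estimation

### 3.1. Polar forms: A primer

Let $H(t)=\sum_{m=0}^{B-1}h_mt^m$. Its *polar form* is
$$\sum_{m=0}^{B-1}h_m\,\bar e_m(x_2,\dots,x_B),$$
where $\bar e_m$ is the average of all products of $m$ distinct arguments, and $\bar e_0=1$. This is the unique function of $B-1$ arguments that is symmetric, affine in each argument, and equal to $H(t)$ at $(t,\dots,t)$. By uniqueness, the polar form of $(t-p)^m$ is $\bar e_m(x_2-p,\dots,x_B-p)$.

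### 3.2. Key building blocks

**Blockwise estimates.** We reconstruct column $j$ of $S$ separately from each block. Given coefficients $\widehat\beta^{S}_{s,b}\in\mathbb R^{\mathcal C_b}$, set
$$\widehat s_{i,b}=\sum_{k\in\mathcal C_b}\widehat\beta^{S}_{s,b,k}\,s_{i,k},\qquad i\in\mathcal R_s .$$
The coefficients remain a black box until Section 5. Denote $\widehat s_{i,b}$ by $x^{(1)}_{i,b}$ when $S=A$, and by $z^{(a)}_{i,b}$ when $S=Z^{(a)}$. Let $x^{(0)}_{i,b}=1-x^{(1)}_{i,b}$. Thus $x^{(a)}_{i,b}$ estimates $\mathbb P(a_{i,j}=a)$, and $z^{(a)}_{i,b}$ estimates that probability times $\theta^{(a)}_{i,j}$.

**Polar weight.** Fix $f\in C^\infty(\mathbb R)$ with $f(t)=1/t$ for $t\ge\lambda/2$, where $\lambda$ is the positivity constant in Assumption 1. For $x\in\mathbb R^B$, let $H_x$ be the polynomial of degree at most $B-1$ that interpolates $f$ at $x_1,\dots,x_B$. At a node of multiplicity $m$, it matches the derivatives of $f$ of orders $0,\dots,m-1$. Define
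$$w(x)=\text{the polar form of }H_x\text{, evaluated at }(x_2,\dots,x_B).\tag{1}$$
Divided differences of $f$ are smooth in the nodes, by the Hermite–Genocchi formula (de Boor, 2005). Newton's form of $H_x$ therefore shows that $w\in C^\infty(\mathbb R^B)$.

For $B=2$, $w(x)=f(x_2)$. For $B=3$ and $\min_b x_b\ge\lambda/2$,
$$w(x)=\frac12\Big(\frac1{x_2}+\frac1{x_3}\Big)-\frac{(x_2-x_3)^2}{2x_1x_2x_3}.$$
Suppose the three $x_b$ are independent, with mean $p$ and variance $O(1/M)$. The gaps $g_b=\mathbb E[1/x_b]-1/p$ are then $O(1/M)$, and direct calculation gives
$$\mathbb E[w(x)]-1/p=-p\,g_1(g_2+g_3)/2=O(M^{-2}).$$

By comparison, the Taylor weight $x_1^{-1}\sum_{m=0}^{B-1}\prod_{b=2}^{m+1}(1-x_b/x_1)$ has bias $-p^{-1}\mathbb E[(1-p/x_1)^B]$. Suppose $x_1$ has a two-point law that puts probability $1/M$ on $2p$. This bias is then of order $1/M$ for every $B$.

### 3.3. Polar estimator

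Fix a unit $i$ and an arm $a$. Abbreviate $d=\mathbb 1\{a_{i,j}=a\}$, $y=y_{i,j}$, $x_b=x^{(a)}_{i,b}$, and $z_b=z^{(a)}_{i,b}$. Let $b^+=b+1$ for $2\le b<B$, and $B^+=2$. Define
$$\psi_i^{(a)}=z_1w(x)+\frac1{B-1}\sum_{b=2}^B\Big[f(x_b)(dy-z_1)-z_bf(x_b)^2(d-x_{b^+})\Big],\tag{2}$$
and
$$\widehat{\mathrm{ATE}}_j=\frac1N\sum_{i\in[N]}\big(\psi^{(1)}_i-\psi^{(0)}_i\big).$$
The first term in (2) is a nearly unbiased estimate of $\theta^{(a)}_{i,j}$. The sum removes the first-order effect of errors in $x$ and $z$. For $B=2$ and $x_2\ge\lambda/2$, (2) is the usual DR score $\widehat\theta+d(y-\widehat\theta)/\widehat p$, with $\widehat p=x_2$ and $\widehat\theta=z_2/x_2$.

## 4. Main Results

### 4.1. Assumptions

**Requirements on the data generating process.** Fix $\lambda\in(0,1/2]$, $K\ge1$, and $\kappa>0$.

**Assumption 1 (Positivity and exogenous noise).** *For all $i,k,a$:*

- *$\lambda\le p_{i,k}\le1-\lambda$, $|\theta^{(a)}_{i,k}|\le K$, and $\mathbb E[(\varepsilon^{(a)}_{i,k})^4]\le K$;*
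- *$(\varepsilon^{(0)}_{i,k},\varepsilon^{(1)}_{i,k})$ is independent of $\eta_{i,k}$.*

*For each $k$, the triples $(\varepsilon^{(0)}_{i,k},\varepsilon^{(1)}_{i,k},\eta_{i,k})$ are independent across $i$.*

**Assumption 2 (Block independence).** *For each $a$, the $NB$ arrays $\{(\eta_{i,k},\varepsilon^{(a)}_{i,k})\}_{k\in\mathcal C_b}$, indexed by $(i,b)$, are mutually independent.*

**Assumption 3 (Weak dependence).** *For all $S,i,k$, $\ \sum_{k'\in[M]}|\mathrm{Cov}(s_{i,k},s_{i,k'})|\le K$.*

**Assumption 4 (Strong block factors).** *For each $S$, $\mathbb E[s_{i,k}]=u_i^\top v_k$ for vectors $u_i,v_k$ of norm at most $K$ that satisfy, for every fold and block,*
$$\frac1N\sum_{i\in\mathcal R_s}u_iu_i^\top\succeq\kappa I,\qquad\frac1M\sum_{k\in\mathcal C_b}v_kv_k^\top\succeq\kappa I.$$

Let $\mathcal M_B$ be the class of processes satisfying Assumptions 1–4. These are finite-sample, $B$-block versions of Assumptions 1, 2, and 5–9 of AADS, with fourth moments replacing subGaussian tails. For $B=2$, Assumption 2 combines independence across units with the stronger form of block independence in their Proposition 3, which they use for variance estimation.

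**Requirements on the coefficients.**

**Assumption 5 (Cross-fitted, diffuse coefficients).** *Each $\widehat\beta^S_{s,b}$ is a function of the rows $\mathcal R_{1-s}$ of $S$. Its entries are at most $L/M$ in absolute value, for a constant $L$.*

We measure the error of the coefficients by $\delta=(\mathbb E[\mathcal E^2])^{1/2}$, where
$$\mathcal E=\max_{S,s,b}\ \max_{i\in\mathcal R_s}\Big|\sum_{k\in\mathcal C_b}\widehat\beta^S_{s,b,k}\,\mathbb E[s_{i,k}]-\mathbb E[s_{i,j}]\Big|.\tag{3}$$
Unlike a matrix completion error, $\mathcal E$ excludes the unit's own noise. It can therefore be far smaller than $M^{-1/2}$.

### 4.2. Non-asymptotic guarantees

The DR estimator that uses the true $P,\Theta^{(0)},\Theta^{(1)}$ has error $N^{-1}\sum_i\xi_i$, where
$$\xi_i=\frac{a_{i,j}\,\varepsilon^{(1)}_{i,j}}{p_{i,j}}-\frac{(1-a_{i,j})\,\varepsilon^{(0)}_{i,j}}{1-p_{i,j}}.$$
The first result, proven in Appendix B, bounds the distance between the polar estimator and this oracle.

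**Theorem 1 (Finite Sample Guarantees).** *Under Assumptions 1–3 and 5,*
$$\mathbb E\Big|\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j-\frac1N\sum_{i}\xi_i\Big|\le C\Big[M^{-\lceil B/2\rceil}+\big(\delta+N^{-1/2}\big)\big(\delta+M^{-1/2}\big)\Big].$$
*If Assumption 2 holds only for the coarser partition $(\mathcal C_1,\ \mathcal C_2\cup\dots\cup\mathcal C_B)$, the bound holds with $M^{-1}$ in place of $M^{-\lceil B/2\rceil}$.*

By the last statement, mistakenly splitting the second block into dependent pieces preserves the two-block rate.

### 4.3. Asymptotic guarantees

Let $\bar\sigma_j^2=N^{-1}\sum_i\mathbb E[\xi_i^2]$, which is the asymptotic variance in Theorem 2 of AADS. Define $\widehat\sigma_j^2=N^{-1}\sum_i\widehat\xi_i^{\,2}$, where
$$\widehat\xi_i=\sum_{a\in\{0,1\}}(2a-1)\,\mathbb 1\{a_{i,j}=a\}\,f(x^{(a)}_{i,2})\Big(y_{i,j}-z^{(a)}_{i,2}f(x^{(a)}_{i,2})\Big).$$
The next theorem is proven in Appendix C.

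**Theorem 2 (Asymptotic Normality).** *Suppose Assumptions 1–3 and 5 hold and, as $N\to\infty$:*

*(C1) $\sqrt N/M^{\lceil B/2\rceil}\to0$;*

*(C2) $\delta(\delta+M^{-1/2})=o(N^{-1/2})$;*

*(C3) $\bar\sigma_j$ is bounded away from zero.*

*Then $\sqrt N(\widehat{\mathrm{ATE}}_j-\mathrm{ATE}_j)/\bar\sigma_j\overset{d}{\to}\mathcal N(0,1)$ and $\widehat\sigma_j-\bar\sigma_j\overset{p}{\to}0$.*

### 4.4. Lower bounds

The next theorem, proven in Appendix D, shows that no estimator improves on the exponent in Theorem 1.

**Theorem 3 (Minimax Lower Bound).** *Let $\lambda\le1/4$ and $K\ge3$. Suppose that $|\mathcal R_s|\ge\max\{4,\gamma N\}$ and $|\mathcal C_b|\ge\max\{2,\gamma M\}$ for all $s,b$ and a constant $\gamma>0$. Let $\kappa$ be sufficiently small given $\gamma$. Then every estimator $\widehat\tau$ satisfies*
$$\sup_{\mathcal M_B}\ \mathbb P\Big(|\widehat\tau-\mathrm{ATE}_j|\ge c\big(N^{-1/2}+M^{-\lceil B/2\rceil}\big)\Big)\ge\frac14 .$$

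The processes in the proof have binary potential outcomes and rank-one matrices $P,\Theta^{(0)},\Theta^{(1)}$. They satisfy Assumptions 1, 2, and 5–9 of AADS, with the limits of Gram matrices there read as uniform eigenvalue bounds. The limits themselves exist along subsequences. For $B=2$, the rate given by Theorem 1 and Proposition 4 of AADS is therefore optimal under their own assumptions.

The term $M^{-\lceil B/2\rceil}$ reflects a failure of identification. It comes from two priors that generate exactly the same distribution of $(A,Y)$.

## 5. Blockwise Estimation with Cross-Fitting

### 5.1. The `Cross-Fitted-IV` algorithm

For each matrix $S$, fold $s$, and block $b$:

1. Choose an instrument block $b'\ne b$. If $B\ge3$, also require $b'\ne1$.
2. Return the minimizer $\widehat\beta^S_{s,b}$, over $\max_k|\beta_k|\le L/M$, of
$$\widehat Q(\beta)=\frac1M\sum_{l\in\mathcal C_{b'}}\Big|\frac1N\sum_{i\in\mathcal R_{1-s}}s_{i,l}\Big(s_{i,j}-\sum_{k\in\mathcal C_b}\beta_ks_{i,k}\Big)\Big|,$$
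breaking ties by least Euclidean norm.

Minimizing $\widehat Q$ is a linear program, and it does not take the ranks as inputs.

### 5.2. Theoretical guarantees for `Cross-Fitted-IV`

Both results below are proven in Appendix E.

**Proposition 1 (Guarantees for `Cross-Fitted-IV`).** *Suppose Assumptions 1–4 hold and $L\ge K^2/\kappa$. Then Assumption 5 holds and*
$$\delta\le C\big(N^{-1/2}+\mathbb 1\{B=2\}M^{-1}\big).$$
*If Assumption 2 holds only for the coarser partition in Theorem 1, then $\delta\le C(N^{-1/2}+M^{-1})$.*

**Corollary 1 (Minimax Rate and Sharp Threshold).** *In the setting of Theorem 3,*
$$\inf_{\widehat\tau}\sup_{\mathcal M_B}\mathbb E|\widehat\tau-\mathrm{ATE}_j|\asymp N^{-1/2}+M^{-\lceil B/2\rceil}.$$
*Further, let $N\to\infty$ and $M=M_N$. The following are equivalent:*

*(i) Some estimator satisfies $\sqrt N(\widehat\tau-\mathrm{ATE}_j)/\bar\sigma_j\overset d\to\mathcal N(0,1)$ along every sequence in $\mathcal M_B$ that obeys (C3).*

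*(ii) $\sqrt N/M^{\lceil B/2\rceil}\to0$.*

*The polar estimator with `Cross-Fitted-IV` attains the minimax rate and, under (ii), the Gaussian limit.*

### 5.3. Application to fixed potential outcomes

The construction for Theorem 3 lets $\varepsilon^{(1)}_{i,k}$ depend on assignments to other measurements in the same block, as AADS allow. The same exponent also arises in a model without any outcome noise.

Let $\mathcal D_B$ be the class in which $\varepsilon^{(a)}_{i,k}\equiv0$, Assumptions 1 and 2 hold, and Assumptions 3 and 4 are imposed only for $S=A$. The potential outcomes are then arbitrary bounded constants. The next theorem is proven in Appendix F.

**Theorem 4 (Minimax Rate without an Outcome Model).** *In the setting of Theorem 3,*
$$\inf_{\widehat\tau}\sup_{\mathcal D_B}\mathbb E|\widehat\tau-\mathrm{ATE}_j|\asymp N^{-1/2}+M^{-\lceil B/2\rceil}.$$
*With `Cross-Fitted-IV` applied to $A$ and $L\ge K^2/\kappa$, the rate is attained by*
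$$\frac1N\sum_{i\in[N]}y_{i,j}\Big[a_{i,j}\,w(x^{(1)}_i)-(1-a_{i,j})\,w(x^{(0)}_i)\Big].$$

## 6. Conclusion

When only covariances are restricted within blocks, the number of independent blocks determines how many outcomes are needed for inference. With two blocks, the DR estimator has the best possible rate. Each time the number of blocks reaches a new odd value, the polar estimator gains a factor of $M$ in bias and keeps the same asymptotic variance.

The results concern a known partition with fixed $B$. We have not optimized the constants or studied finite-sample performance by simulation. We also leave open the rate in the smaller model that imposes both low-rank outcomes and independence between $A$ and the entire outcome noise matrix.

# Appendices

Throughout, $n=\lceil B/2\rceil$.

## A. Supporting Results on the Polar Weight

**Lemma 1 (Exactness when few coordinates move).** *Let $T\subseteq[B]$ and $T'=T\setminus\{1\}$ satisfy $|T|+|T'|\le B-1$. If $x_b=p$ for all $b\notin T$, then*
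$$w(x)=\sum_{m=0}^{|T'|}\frac{f^{(m)}(p)}{m!}\,\bar e_m(x_2-p,\dots,x_B-p).$$

*Proof.* Expanding $H_x$ around $p$ and taking polar forms gives
$$w(x)=\sum_{m=0}^{B-1}\frac{H_x^{(m)}(p)}{m!}\,\bar e_m(x_2-p,\dots,x_B-p).$$
At most $|T'|$ of the arguments are nonzero, so the terms with $m>|T'|$ vanish. The node $p$ has multiplicity at least $B-|T|\ge|T'|+1$. Hence $H_x^{(m)}(p)=f^{(m)}(p)$ for $m\le|T'|$. ∎

Taking $T=\emptyset$ gives $w(t\mathbf 1)=f(t)$. Taking $T=\{1\}$ gives $w(x_1,p,\dots,p)=f(p)$. Since $w$ is symmetric in $x_2,\dots,x_B$, it follows for $p\ge\lambda$ that
$$w(p\mathbf 1)=\frac1p,\qquad\partial_1w(p\mathbf 1)=0,\qquad\partial_bw(p\mathbf 1)=-\frac1{(B-1)p^2}\quad(b\ge2).\tag{A.1}$$

**Lemma 2 (Bias of the polar weight).** *Let $R\ge1$ and $p\in[\lambda,1]$. Let $(\zeta,X_1),X_2,\dots,X_B$ be independent, with $|X_b|\le R$, $\mathbb E[X_b]=p$, and $\mathrm{Var}(X_b)\le R/M$. Suppose that $|\mathbb E\zeta|\le R$ and*
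$$\big|\mathbb E[\zeta(X_1-p)]\big|+\mathbb E\big[|\zeta|(X_1-p)^2\big]\le R/M.\tag{A.2}$$
*Then $|\mathbb E[\zeta w(X)]-\mathbb E[\zeta]/p|\le CM^{-n}$, where $C$ depends only on $B,R,f$.*

*Proof.* Let $\Pi_b$ be the operator that sets $x_b=p$. Then
$$w=\sum_{T\subseteq[B]}w_T,\qquad w_T=\prod_{b\in T}(I-\Pi_b)\prod_{b\notin T}\Pi_b\,w,$$
and $w_\emptyset=1/p$.

*Small sets.* Let $1\le|T|\le n-1$. Then $|T|+|T'|\le2n-2\le B-1$. By Lemma 1, $\prod_{b\notin T}\Pi_bw$ does not depend on $x_1$ and is affine in every other coordinate. If $1\in T$, this gives $w_T=0$. Otherwise, $w_T$ is a constant multiple of $\prod_{b\in T}(x_b-p)$. In both cases $\mathbb E[\zeta w_T(X)]=0$.

*Large sets.* Let $|T|\ge n$. For a smooth function $g$, Taylor's formula in coordinate $b$ reads
$$(I-\Pi_b)g=(x_b-p)\,\Pi_b\partial_bg+(x_b-p)^2\int_0^1(1-t)\,\partial_b^2g\big|_{x_b\to p+t(x_b-p)}\,dt.$$
Applying it for each $b\in T$ yields
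$$w_T(x)=\sum_{J\subseteq T}g_{T,J}(x_J)\prod_{b\in T\setminus J}(x_b-p)\prod_{b\in J}(x_b-p)^2 .$$
Here $g_{T,J}$ depends only on the coordinates in $J$, and it is bounded by $C$ on $[-R,R]^J$.

Multiply by $\zeta$ and take expectations. A term vanishes if $T\setminus J$ contains some $b\ge2$. In each remaining term, every $b\in T'$ contributes a factor of at most $R/M$. Block 1 contributes:

- $|\mathbb E\zeta|$, if $1\notin T$;
- $|\mathbb E[\zeta(X_1-p)]|$, if $1\in T\setminus J$;
- $\mathbb E[|\zeta|(X_1-p)^2]$, if $1\in J$.

By (A.2), $|\mathbb E[\zeta w_T(X)]|\le CM^{-|T|}\le CM^{-n}$. Summing over $T$ completes the proof. ∎

## B. Proof of Theorem 1: Finite Sample Guarantees

Fix $a$ and $s$, and condition on the rows $\mathcal R_{1-s}$ of $A$ and $Z^{(a)}$. This fixes the relevant coefficients. The rows in $\mathcal R_s$ remain independent, with unchanged laws. Let $\mathcal E_*\le\mathcal E$ be the maximum in (3) restricted to this fold and these two matrices. It is now nonrandom and at most $C$.

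Fix $i\in\mathcal R_s$ and use the notation of (2), with $p=\mathbb E[d]$ and $\theta=\theta^{(a)}_{i,j}$. By Assumption 1, $\mathbb E[dy]=p\theta$. Write
$$\omega=(x,z)=\omega^*+e+\nu,\qquad\omega^*=(p\mathbf 1,p\theta\mathbf 1),\qquad e=\mathbb E[\omega]-\omega^*.$$
Then $\|e\|\le C\mathcal E_*$. By Assumptions 3 and 5, each coordinate of $\nu$ has variance at most $(L/M)^2MK$, so $\mathbb E\|\nu\|^2\le C/M$. Also $|x_b|\le1+L$, so every point considered below has bounded $x$-coordinates.

If $G(x,z)$ is smooth and affine in $z$, then every such point $\omega'$ satisfies
$$|G(\omega')-G(\omega^*)|\le C\|\omega'-\omega^*\|.\tag{A.3}$$
To see this, first move $z'$ to $p\theta\mathbf 1$, and then move $x'$ to $p\mathbf 1$.

**Variance.** The score (2) has the form
$$\psi(\omega)=F_0(\omega)+dy\,F_1(\omega)+d\,F_2(\omega).$$
Each $F_m$ is smooth and affine in $z$. The functions $F_1$ and $F_2$ involve only blocks $b\ge2$, which are independent of $(d,dy)$. By (A.1), $\psi(\omega^*)=\theta+d(y-\theta)/p$, which has mean $\theta$. Apply (A.3) to each $F_m$, in the coordinates on which it depends. Independence then gives
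$$\mathbb E\big[(\psi(\omega)-\psi(\omega^*))^2\big]\le C(M^{-1}+\mathcal E_*^2).\tag{A.4}$$

**Bias.** By the same independence, $\mathbb E[\psi(\omega)]=\mathbb E[\bar\psi(\omega)]$, where
$$\bar\psi(x,z)=z_1w(x)+\frac1{B-1}\sum_{b=2}^B\Big[f(x_b)(p\theta-z_1)-z_bf(x_b)^2(p-x_{b^+})\Big].$$
We have $\bar\psi(\omega^*)=\theta$. By (A.1), the derivatives of $\bar\psi$ at $\omega^*$ with respect to $x_1$ and every $z_b$ vanish. For $b\ge2$, the derivative with respect to $x_b$ is
$$-\frac{\theta}{(B-1)p}+\frac{\theta}{(B-1)p}=0.$$
Applying (A.3) to the derivatives of $\bar\psi$ therefore yields
$$\|\nabla\bar\psi(\omega')\|\le C\|\omega'-\omega^*\|.\tag{A.5}$$
Integrating along the segment from $\omega^*$ to $\omega$ gives $|\mathbb E[\bar\psi(\omega)]-\theta|\le C(M^{-1}+\mathcal E_*^2)$. So far, we have used only the independence of block 1 from the rest. This bound suffices for $B=2$ and for the last statement of the theorem.

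Now let $B\ge3$, with Assumption 2 in full. Integrating (A.5) from $\omega^*+\nu$ to $\omega$ gives
$$\mathbb E\big|\bar\psi(\omega)-\bar\psi(\omega^*+\nu)\big|\le C\mathcal E_*(\mathcal E_*+M^{-1/2}).$$
At $\omega^*+\nu$, each of the two products in the square brackets is a function of block $b$ times a mean-zero function of a different block. Both therefore have mean zero.

For the first term of $\bar\psi$, apply Lemma 2 with $X_b=p+\nu_{x_b}$ and $\zeta=p\theta+\nu_{z_1}$. Since $\nu_{x_1}$ is bounded, the left side of (A.2) is at most
$$C\,\mathbb E\big[\nu_{x_1}^2+|\nu_{x_1}\nu_{z_1}|\big]\le C/M.$$
Hence $\mathbb E[\bar\psi(\omega^*+\nu)]=\theta+O(M^{-n})$. For every $B\ge2$, we conclude that
$$\big|\mathbb E[\psi(\omega)]-\theta\big|\le C\big[M^{-n}+\mathcal E_*(\mathcal E_*+M^{-1/2})\big].\tag{A.6}$$

**Averaging.** By (A.4), (A.6), and independence across units,
$$\mathbb E\Big|\frac1N\sum_{i\in\mathcal R_s}\big(\psi_i(\omega_i)-\psi_i(\omega_i^*)\big)\Big|\le C\big[M^{-n}+(\mathcal E_*+N^{-1/2})(\mathcal E_*+M^{-1/2})\big].$$
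Remove the conditioning, using $\mathbb E[\mathcal E_*^2]\le\delta^2$, and sum over $a$ and $s$. The oracle scores $\psi_i(\omega_i^*)$ of the two arms differ by $\theta^{(1)}_{i,j}-\theta^{(0)}_{i,j}+\xi_i$, which gives the result. ∎

## C. Proof of Theorem 2: Asymptotic Normality

Conditions (C1) and (C2) imply that $M\to\infty$ and $\delta\to0$, and that the bound in Theorem 1 is $o(N^{-1/2})$. The $\xi_i$ are independent, with mean zero and bounded fourth moments. Under (C3), the theorems of Lyapunov and Slutsky give the Gaussian limit.

Each arm's term in $\widehat\xi_i$ has the form $dy\,F_1+d\,F_2$ of Appendix B. At $\omega^*$, it equals the corresponding term of $\xi_i$. The argument for (A.4) thus gives $\mathbb E[(\widehat\xi_i-\xi_i)^2]\le C(M^{-1}+\delta^2)$. By the triangle inequality,
$$\widehat\sigma_j-\Big(\frac1N\sum_i\xi_i^2\Big)^{1/2}\overset p\to0.$$
Finally, $N^{-1}\sum_i\xi_i^2-\bar\sigma_j^2\overset p\to0$ by Chebyshev's inequality. ∎

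## D. Proof of Theorem 3: Minimax Lower Bound

### D.1. A family of processes

Let $\pi_k$ alternate between $1/4$ and $1/3$ within each block. Give each unit a fixed type $q=q_i\in[0,1]$ with $q(1-q)\le1/M$, and let
$$\vartheta(q)=\frac1{2(1+q)}.$$
Units are independent. For a unit of type $q$, draw independent block shocks $\chi_1,\dots,\chi_B\sim\mathrm{Bernoulli}(q)$. Given the shocks, generate the measurements independently. For $k\in\mathcal C_b$:

1. Draw $a_{i,k}\sim\mathrm{Bernoulli}(\pi_k(1+\chi_b))$.
2. If $a_{i,k}=1$, draw $y^{(1)}_{i,k}\sim\mathrm{Bernoulli}(\vartheta(\chi_b))$. Otherwise, draw $y^{(1)}_{i,k}\sim\mathrm{Bernoulli}(\vartheta(q))$.
3. Draw $y^{(0)}_{i,k}\sim\mathrm{Bernoulli}(1/2)$, independently of everything else.

In each fold, fix $\lfloor|\mathcal R_s|/4\rfloor$ units at type $0$ and equally many at type $1$. Call the remaining units, at least $N/2$ in total, *free*. We check that every choice of free types gives a member of $\mathcal M_B$.

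*Assumption 1.* We have $p_{i,k}=\pi_k(1+q)\in[1/4,2/3]$. For either value of the shock, the probability that $a_{i,k}=y^{(1)}_{i,k}=1$ is $\pi_k/2$. Therefore
$$\mathbb P(y^{(1)}_{i,k}=1\mid a_{i,k}=1)=\vartheta(q)=\mathbb P(y^{(1)}_{i,k}=1\mid a_{i,k}=0).$$
So $a_{i,k},y^{(0)}_{i,k},y^{(1)}_{i,k}$ are independent Bernoulli variables, with $\theta^{(1)}_{i,k}=\vartheta(q_i)$ and $\theta^{(0)}_{i,k}=1/2$.

*Assumptions 2 and 3.* Blocks are independent by construction. For $k\ne k'$ in the same block, the binary variables $s_{i,k}$ and $s_{i,k'}$ are independent given the shock. Their covariance is thus at most $q(1-q)\le1/M$ in absolute value. The sums in Assumption 3 are at most $2$.

*Assumption 4.* The means of the entries of $A$, $Z^{(1)}$, and $Z^{(0)}$ factor, respectively, as
$$(1+q_i)\cdot\pi_k,\qquad\tfrac12\cdot\pi_k,\qquad(1,\,-1-q_i)\cdot\tfrac12(1,\,\pi_k)^\top .$$
All factors have norm at most $3$. Types $0$ and $1$ each occupy at least an eighth of each fold. Each value of $\pi_k$ occupies at least a third of each block. The eigenvalue bounds therefore hold for all sufficiently small $\kappa$, given $\gamma$.

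### D.2. Two indistinguishable priors

Given the shocks, the law of a unit's observed data does not depend on $q$. Indeed, $q$ then enters only through $y^{(1)}_{i,k}$ when $a_{i,k}=0$, and that outcome is unobserved. So the probability of any observed row is a polynomial in $q$ of degree at most $B$.

Let $h=1/(4BM)$, and let $t_0,\dots,t_{B+1}$ be the points
$$0,\ h,\ \dots,\ nh\qquad\text{and}\qquad1,\ 1-h,\ \dots,\ 1-(B-n)h.$$
All are admissible types. Put $c_l=\prod_{m\ne l}(t_l-t_m)^{-1}$. Then $\sum_lc_lG(t_l)$ is the divided difference of $G$ of order $B+1$. Hence
$$\sum_lc_lG(t_l)=0\ \text{ if }\deg G\le B,\qquad\Big|\sum_l\frac{c_l}{1+t_l}\Big|=\prod_l\frac1{1+t_l}\ge2^{-B-2}.\tag{A.7}$$
The two clusters of points are at least $1/2$ apart, and each point has at most $n$ others in its own cluster. Therefore
$$\sum_l|c_l|\le(B+2)\,2^{B+1}h^{-n}\le CM^n.\tag{A.8}$$

Define $\mu_\pm(\{t_l\})=2\max\{\pm c_l,0\}/\sum_m|c_m|$. By (A.7), these are probability measures with equal moments up to order $B$. Draw the free types i.i.d. from $\mu_+$, or i.i.d. from $\mu_-$. The two priors give the same law of $(A,Y)$.

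Let $m_\pm$ be the prior means of $\mathrm{ATE}_j=N^{-1}\sum_i\vartheta(q_i)-1/2$. By (A.7) and (A.8),
$$\Delta:=|m_+-m_-|\ge cM^{-n}.\tag{A.9}$$
Under either prior, $\mathrm{Var}(\mathrm{ATE}_j)\le1/N$.

### D.3. Completing the proof

**Case $\Delta\ge8/\sqrt N$.** Since $\widehat\tau$ has the same law under both priors, $\mathbb P(|\widehat\tau-m_\pm|\ge\Delta/2)\ge1/2$ for at least one sign. Under that prior, Chebyshev's inequality gives $\mathbb P(|\mathrm{ATE}_j-m_\pm|\ge\Delta/4)\le1/4$. So some configuration of types satisfies
$$\mathbb P(|\widehat\tau-\mathrm{ATE}_j|\ge\Delta/4)\ge1/4.$$
In this case $\Delta/4\ge c(N^{-1/2}+M^{-n})$, as required.

**Case $\Delta<8/\sqrt N$.** By (A.9), $M^{-n}\le CN^{-1/2}$, so a bound of order $N^{-1/2}$ suffices. Give every free unit type $0$. Compare this process with the one in which every $y^{(0)}_{i,j}$ has mean $1/2+t$, where $t=1/(8\sqrt N)$.

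The change only enlarges one column factor of $Z^{(0)}$, by at most a quarter, so the second process also belongs to $\mathcal M_B$. The estimands differ by $t$. The Kullback–Leibler divergence is at most $4Nt^2=1/16$, so the total variation distance is below $1/4$ by Pinsker's inequality. One of the two processes therefore has $\mathbb P(|\widehat\tau-\mathrm{ATE}_j|\ge t/2)\ge3/8$. ∎

## E. Proofs of Proposition 1 and Corollary 1

### E.1. Proof of Proposition 1: Guarantees for `Cross-Fitted-IV`

Assumption 5 holds by construction. Fix $S,s,b$. With sums over $i\in\mathcal R_{1-s}$, define
$$\widehat g_{l,k}=\frac1N\sum_is_{i,l}s_{i,k},\qquad\Sigma=\frac1N\sum_iu_iu_i^\top,\qquad g_{l,k}=v_l^\top\Sigma v_k.$$
Let $\rho(\beta)=v_j-\sum_{k\in\mathcal C_b}\beta_kv_k$, and let $Q$ be $\widehat Q$ with $g$ in place of $\widehat g$. For $r\neq0$, $|v_l^\top r|\ge(v_l^\top r)^2/(K\|r\|)$. Assumption 4 thus gives
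$$Q(\beta)=\frac1M\sum_{l\in\mathcal C_{b'}}|v_l^\top\Sigma\rho(\beta)|\ge\frac\kappa K\|\Sigma\rho(\beta)\|\ge\frac{\kappa^2}K\|\rho(\beta)\|.$$

The vector with entries $\beta^*_k=v_k^\top(\sum_{m\in\mathcal C_b}v_mv_m^\top)^{-1}v_j$ satisfies $\rho(\beta^*)=0$ and $|\beta_k^*|\le K^2/(\kappa M)$. It is therefore feasible. On the feasible set,
$$|\widehat Q-Q|\le\Gamma:=\frac1M\sum_{l\in\mathcal C_{b'}}\Big(|\widehat g_{l,j}-g_{l,j}|+\frac LM\sum_{k\in\mathcal C_b}|\widehat g_{l,k}-g_{l,k}|\Big).$$
Hence $Q(\widehat\beta)\le2\Gamma$, and $\max_i|u_i^\top\rho(\widehat\beta)|\le C\Gamma$.

Independence across units and bounded fourth moments give
$$\big(\mathbb E[(\widehat g_{l,k}-g_{l,k})^2]\big)^{1/2}\le\frac C{\sqrt N}+\frac1N\sum_i|\mathrm{Cov}(s_{i,l},s_{i,k})|.$$
By Assumption 3, the last term sums over $l$ to at most $K$. Minkowski's inequality yields $(\mathbb E\Gamma^2)^{1/2}\le C(N^{-1/2}+M^{-1})$.

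If $B\ge3$ and Assumption 2 holds in full, block $b'$ is independent of both block $b$ and column $j$. The covariances then vanish, and so does the term $M^{-1}$. Taking the maximum over the $6B$ choices of $(S,s,b)$ proves the claim. ∎

### E.2. Proof of Corollary 1: Minimax Rate and Sharp Threshold

Proposition 1 gives $\delta\le C(N^{-1/2}+M^{-n})$. The upper bound follows from Theorem 1 and $\mathbb E|N^{-1}\sum_i\xi_i|\le CN^{-1/2}$. The lower bound follows from Theorem 3.

Under (ii), $\delta=O(N^{-1/2})$ and $M\to\infty$. So (C2) holds, and Theorem 2 gives (i).

Conversely, suppose $\widehat\tau$ satisfies (i). The processes of Appendix D.1 have $1/2\le\bar\sigma_j\le C$. Convergence along every sequence implies that
$$G=\sqrt N(\widehat\tau-\mathrm{ATE}_j)/\bar\sigma_j$$
converges in law to $\mathcal N(0,1)$ uniformly over configurations of types. Under the priors of Appendix D.2, write
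$$\sqrt N(\widehat\tau-m_\pm)=\bar\sigma_jG+V_\pm,\qquad V_\pm=\sqrt N(\mathrm{ATE}_j-m_\pm).$$
Both $\bar\sigma_j$ and $V_\pm$ are functions of the types, so $G$ is asymptotically independent of them. Moreover, $V_\pm$ has mean zero and variance at most one, so it is uniformly integrable.

Every subsequence thus has a further subsequence along which, for both signs, $\sqrt N(\widehat\tau-m_\pm)$ converges in law to a limit with mean zero. But $\widehat\tau$ has the same law under both priors, so these two laws are translates by $\sqrt N(m_+-m_-)$. It follows that $\sqrt N\Delta\to0$, and (A.9) gives (ii). ∎

## F. Proof of Theorem 4: Minimax Rate without an Outcome Model

**Upper bound.** Define $\mathcal E$ and $\delta$ using $S=A$ only. The proof of Proposition 1 treats each matrix separately, so $\delta\le C(N^{-1/2}+M^{-n})$.

Fix an arm and a fold, and condition on the assignments in the other fold. The summands $y^{(a)}_{i,j}\,d\,w(x)$ are bounded and independent, so their fluctuation contributes $O(N^{-1/2})$.

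Let $X_b=x_b-\mathbb E[x_b]+p$, where $p=\mathbb E[d]$. Then $|w(x)-w(X)|\le C\mathcal E$. Assumptions 3 and 5 give $|\mathrm{Cov}(d,X_1)|\le LK/M$ and $\mathrm{Var}(X_b)\le L^2K/M$. Lemma 2 with $\zeta=d$ therefore yields $\mathbb E[d\,w(X)]=1+O(M^{-n})$. The risk is at most $C(N^{-1/2}+\delta+M^{-n})$.

**Lower bound of order $M^{-n}$.** Generate assignments as in Appendix D.1, with one change: draw $a_{i,j}\sim\mathrm{Bernoulli}(\pi_j(1+q_i))$ independently of everything else. Let all units be free. Set every potential outcome other than $y^{(1)}_{i,j}$ to zero.

Independently across units, choose type $t_l$ with probability proportional to $|c_l|/(1+t_l)$. Set $y^{(1)}_{i,j}=\mathrm{sign}(c_l)$ under one prior and $y^{(1)}_{i,j}=-\mathrm{sign}(c_l)$ under the other. Every realization belongs to $\mathcal D_B$.

An assignment row with $a_{i,j}=1$ has probability $(1+q)G(q)$, for a polynomial $G$ of degree at most $B$. By (A.7),
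$$\sum_{l:\,c_l>0}|c_l|G(t_l)=\sum_{l:\,c_l<0}|c_l|G(t_l).$$
Such a row is therefore equally likely to occur with outcome $+1$ and with outcome $-1$. When $a_{i,j}=0$, all observed outcomes are zero. So the two priors give the same law of the data.

By (A.7) and (A.8), the two prior means of $\mathrm{ATE}_j$ differ by at least $cM^{-n}$. By Jensen's inequality, every estimator has Bayes risk at least half this difference under one of the priors.

**Lower bound of order $N^{-1/2}$.** Give every unit type $0$, and let the $y^{(1)}_{i,j}$ be independent uniform signs. Given the data, the unobserved part
$$U=\sum_i(1-a_{i,j})\,y^{(1)}_{i,j}$$
of $N\cdot\mathrm{ATE}_j$ is symmetric about zero. The Bayes risk is thus at least $\mathbb E|U|/N$. Since $\mathbb EU^2\ge2N/3$ and $\mathbb EU^4\le3N^2$, Hölder's inequality gives $\mathbb E|U|\ge c\sqrt N$. ∎

## References

Abadie, A., Agarwal, A., Dwivedi, R., and Shah, A. (2024). Doubly robust inference in causal latent factor models. arXiv:2402.11652.

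Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., Jochmans, K., and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

de Boor, C. (2005). Divided differences. *Surveys in Approximation Theory*, 1.

Deaner, B., Hsiang, C.-W., and Zeleneev, A. (2025). Simple specification-free causal inference in large panels. arXiv:2503.20769.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *Review of Economic Studies*, 82.

Feng, Y. (2020). Causal inference in possibly nonlinear factor models. arXiv:2008.13651.

Hahn, J. and Newey, W. K. (2004). Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, 72.

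Imbens, G., Kallus, N., and Mao, X. (2021). Controlling for unmeasured confounding in panel data using minimal bridge functions: From two-way fixed effects to factor models. arXiv:2108.03849.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113.

Madansky, A. (1964). Instrumental variables in factor analysis. *Psychometrika*, 29.

Quenouille, M. H. (1956). Notes on bias in estimation. *Biometrika*, 43.

Ramshaw, L. (1989). Blossoms are polar forms. *Computer Aided Geometric Design*, 6.

Robins, J., Li, L., Tchetgen, E., and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2.

Teicher, H. (1961). Identifiability of mixtures. *Annals of Mathematical Statistics*, 32.
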